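# Timeline-Based Planning over Dense Temporal Domains: the Frontier of Decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which trigger rules make timeline-based planning over dense time undecidable. The *shape* of an existential statement is its system of temporal constraints, with state variables and values forgotten. We consider finite plans over any number of state variables, and we classify every set of shapes that contains the basic synchronization "two tokens start together". Among these sets there are **exactly two maximal decidable ones**: the *forward* shapes and their mirror images, the *backward* shapes. Both have an effective combinatorial definition. Planning is undecidable for every set contained in neither class, and $\mathbf F_{\omega^\omega}$-complete for every set contained in exactly one. In particular, the forward shapes form the largest decidable extension of the future simple rules of Bozzelli, Molinari, Montanari and Peron. They allow cyclic constraints, constraints on both endpoints of a token, and many references to the past. As an example, nine of the thirteen Allen relations can be used together with arbitrary exact positive delays, while each of the other four, with any such delay, gives undecidability.

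## 1 Introduction

In this paper, we locate the boundary between decidable and undecidable timeline-based planning (TP) over dense time. A TP domain describes a system by state variables. Each variable evolves along a timeline, which is a sequence of valued intervals called tokens. Synchronization rules relate the timelines [10]. A *trigger-less* rule asks for some tokens that satisfy given temporal constraints. A *trigger* rule makes such a request for every token with a given value.

Over discrete time, TP is EXPSPACE-complete [11]. Over dense time it is undecidable [5], while it is NP-complete when all rules are trigger-less [7]. Bozzelli, Molinari, Montanari and Peron [4] asked which trigger rules can be admitted without losing decidability. They proved decidability under two simultaneous restrictions. Rules are *simple*: a non-trigger token occurs in at most one interval atom. They also have the *future semantics*: no selected token starts before the trigger. Neither restriction is sufficient alone [5, 6]. Later work recovered decidability by changing the semantics, so that rules select nearest tokens [8].

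These results concern individual fragments. We treat all sets $\Gamma$ of admissible constraint systems, or *shapes*, assuming only that $\Gamma$ can require two tokens to start together. We define two classes of shapes, $\mathsf{Fwd}$ and $\mathsf{Bwd}$, and prove that

> planning with shapes in $\Gamma$ is decidable if and only if $\Gamma\subseteq\mathsf{Fwd}$ or $\Gamma\subseteq\mathsf{Bwd}$.

The criterion looks at *clusters*. These are sets of short tokens that a statement ties to its trigger at exact integer distances. A shape is forward if no cluster reaches into the past, and no cluster forces later tokens to cover a translate of the interval between two earlier events. Nothing is required of the rest of the statement.

For decidability, we show that forward rules survive the deletion of a repeated stretch of events from the earlier part of a plan. For undecidability, we turn any violation of the criterion into an error-free channel. The difficulty there is that an arbitrary shape copies events only approximately, through witnesses that we do not control.

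Several ingredients come from the theory of timed logics. Storing a machine configuration in each time unit is classical [2]. Ordering events by fractional part and applying Higman's lemma underlies the decidability of Metric Temporal Logic (MTL) and of one-clock alternating automata over finite words [13, 15]; the link with faulty channels is also found there. Reading time units as parallel tracks of one word is an idea of [14]. Punctuality in one direction is known to be compatible with non-punctual constraints in the other, and alternating letters are known to permit approximate copying; see [12] for both. The reduction in [6], which copies both endpoints of a token, is the simplest instance of what we call a cover. The new contribution is a single criterion that is necessary and sufficient for arbitrary constraint systems.

**Organization of the paper.** Section 2 recalls the TP framework and states the classification. Section 3 gives the decision procedure. Sections 4 and 5 prove undecidability and hardness, respectively. Section 6 lists the questions that remain.

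## 2 Preliminaries

The *row* of a real number $t$ is $\lfloor t\rfloor$, and its *phase* is $\langle t\rangle=t-\lfloor t\rfloor$. We write $u\sqsubseteq v$ if $u$ is a scattered subword of $v$. The class $\mathbf F_{\omega^\omega}$ consists of the problems solvable in hyper-Ackermannian time [16].

### 2.1 The TP problem

We use the framework of [4]. A *state variable* has a finite set of values, a transition relation on values, and an interval of admissible durations for each value, with endpoints in $\mathbb N\cup\{\infty\}$. A *timeline* is a nonempty finite sequence of *tokens*, laid end to end from time $0$. Each token has a value and an admissible real duration, possibly zero, and consecutive values follow the transition relation. A *multi-timeline* has one timeline per variable. We identify tokens with the same variable, value, start time and end time, since rules cannot distinguish them.

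A token name $o$ has two *endpoints*, $\mathsf s(o)$ and $\mathsf e(o)$. A *constraint* has the form
$$p\prec p'+k,$$
where $p,p'$ are endpoints, ${\prec}\in\{<,\le\}$ and $k\in\mathbb Z$. It *leads from* $p$, and its name, *to* $p'$, and its name. An interval atom of [4] is a conjunction of at most two constraints. A *time-point atom* compares an endpoint with integer constants.

An *existential statement* is $\exists o_1[x_1=v_1]\cdots\exists o_j[x_j=v_j].\,\mathcal C$, where $\mathcal C$ is a conjunction of constraints and time-point atoms. A *witness* is a satisfying assignment of tokens to names. A *trigger-less rule* is a disjunction of statements without free names. A *trigger rule* $o_0[x_0=v_0]\to\mathcal E_1\vee\dots\vee\mathcal E_l$ requires the disjunction to hold for every token $o_0$ of $x_0$ with value $v_0$. A *domain* is a finite set of variables and rules, and a *plan* is a multi-timeline satisfying all its rules.

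**Definition 1.** The *shape* of a statement in a trigger rule consists of its names, with $o_0$ distinguished, and its constraints, including $\mathsf s(o)\le\mathsf e(o)$ for every name. A *solution* of a shape is an assignment of reals to endpoints that satisfies the constraints. For a set $\Gamma$ of shapes, $\mathrm{TP}(\Gamma)$ asks whether a domain has a plan, given that all statements in its trigger rules have shapes in $\Gamma$.

State variables, time-point atoms and trigger-less rules are unrestricted. The future semantics amounts to adding $\mathsf s(o_0)\le\mathsf s(o)$ for all names $o$. We call $\mathsf{Sync}$ the two-name shape $\mathsf s(o_0)=\mathsf s(o_1)$.

If $p\prec p'+k$ holds in an assignment, then $\lfloor p\rfloor\le\lfloor p'\rfloor+k$. The constraint is *tight* if equality holds here. A token or name is *short* if its endpoints lie in the same row. Its *span* is then the closed interval between their phases. We use three elementary facts.

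- **(F1)** A tight constraint is equivalent to $\langle p\rangle\prec\langle p'\rangle$. A satisfied constraint that is not tight holds whatever the phases. Hence an increasing bijection of $[0,1)$, applied to all phases, preserves all constraints.
- **(F2)** If a set of short names is strongly connected by tight constraints, the union of their spans is an interval. Indeed, no tight constraint can cross a hole from right to left.
- **(F3)** The tokens with a given variable and value are linearly ordered, with both endpoints monotone. If two token assignments satisfy a constraint, so do their namewise minimum and maximum.

### 2.2 Forward and backward shapes

**Definition 2.** A *cluster* of a shape is a set $C\ni o_0$ of names, together with a solution, such that:

1. all names in $C$ are short;
2. some open interval $J\subseteq(0,1)$ contains the phases of all endpoints of $C$, and of no other endpoint;
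3. the tight constraints among the names of $C$ make $C$ strongly connected.

The *offset* of a name in $C$, or of its endpoints, is its row minus the row of $o_0$.

By (F1), any other choice of phases in $J$ that satisfies the tight constraints of $C$ gives a cluster with the same offsets.

**Definition 3.** A *cover of level* $\tau$ in a cluster is a path of tight constraints in $C$, from an endpoint $p$ to an endpoint $p'$, such that:

- $p$ and $p'$ have offsets less than $\tau$, and $\langle p'\rangle<\langle p\rangle$;
- all intermediate names have offsets at least $\tau$.

The path may enter an intermediate name at one endpoint and leave it at the other. A shape is *forward* if none of its clusters has a negative offset or a cover. It is *backward* if its mirror image under $t\mapsto-t$ is forward. The two classes are denoted by $\mathsf{Fwd}$ and $\mathsf{Bwd}$.

For example, $\mathsf s(o_0)+1\le\mathsf s(o_1)\wedge\mathsf e(o_1)\le\mathsf e(o_0)+1$ is forward. If both inequalities are reversed, there is a cover from $\mathsf e(o_0)$ through $o_1$ to $\mathsf s(o_0)$.

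A shape lies in both classes exactly when all offsets in all its clusters are zero. This includes the *qualitative* shapes, whose constants are all zero.

Membership in either class is in coNP. To refute it, guess $C$, the order of the phases, the tight constraints and the violation. What remains is a system of integer difference constraints on the rows and the level.

**Theorem 4.** *Let $\Gamma$ be any set of shapes containing $\mathsf{Sync}$.*

1. *If $\Gamma\subseteq\mathsf{Fwd}$ or $\Gamma\subseteq\mathsf{Bwd}$, then $\mathrm{TP}(\Gamma)$ is decidable, in $\mathbf F_{\omega^\omega}$.*
2. *If neither inclusion holds, then $\mathrm{TP}(\Gamma)$ is undecidable.*
3. *If exactly one inclusion holds, then $\mathrm{TP}(\Gamma)$ is $\mathbf F_{\omega^\omega}$-complete.*

The three parts follow from Theorems 6, 11 and 16. Before proving them, we give some consequences. For an Allen relation $R$ [1] and $k\ge1$, the *delayed relation* $R_k$ is the shape saying that $o_1$ is in relation $R$ with the trigger translated by $k$.

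**Corollary 5.** *The classifications in Table 1 hold.*

| Shapes allowed, in addition to $\mathsf{Sync}$ | TP problem |
|---|---|
| (a) Future semantics; the atoms compare each non-trigger name with other names through only one of its endpoints | $\mathbf F_{\omega^\omega}$-complete |
| (b) Future simple shapes and any set of forward shapes | $\mathbf F_{\omega^\omega}$-complete |
| (c) Future simple shapes and any one shape that is not forward | undecidable |
| (d) One $R_k$, with $R$ among *equals, contains, started-by, finished-by* | undecidable |
| (e) All $R_k$ for the other nine relations, and all qualitative shapes | $\mathbf F_{\omega^\omega}$-complete |

*Table 1: Some instances of the classification.*

*Proof.* In (a), offsets are nonnegative, so a cover would have positive level. The added constraint $\mathsf s(o_0)\le\mathsf s(o)$ is not tight when $o$ has positive offset. The path therefore enters and leaves each intermediate name at the same endpoint, and phases cannot decrease along it. So these shapes are forward.

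They include the future simple shapes. Among those, the shape with the atom $\mathsf s(o_1)=\mathsf s(o_0)+1$ is not backward. This gives (a)–(c).

In a two-name cluster of $R_k$, the name $o_1$ has offset $k$. A cover needs one constraint from $\mathsf e(o_0)$ to $o_1$ and one from $o_1$ to $\mathsf s(o_0)$. Exactly the four relations in (d) have both, and each of them has a cover. Finally, delayed *meets* is not backward. This gives (d) and (e). ∎

## 3 Solving the TP problem with forward shapes

In this section, we prove the following result.

**Theorem 6.** *$\mathrm{TP}(\mathsf{Fwd})$ and $\mathrm{TP}(\mathsf{Bwd})$ are in $\mathbf F_{\omega^\omega}$.*

Subsection 3.1 describes plans by local conditions. Subsection 3.2 shows how to erase events while preserving these conditions. Subsection 3.3 bounds the size of a minimal plan.

### 3.1 A local description of plans

**Normal form.** We make three changes to the domain.

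First, we express duration constraints by trigger rules whose only name is $o_0$. Their shapes lie in both classes.

Second, we add a variable with a single *origin* token. In every statement we quantify this token as $o_*$, add $\mathsf e(o_*)=\mathsf s(o_*)+1$, and rewrite time-point atoms as constraints relative to $\mathsf s(o_*)$. The name $o_*$ is never short, so each cluster of the new shape restricts to a cluster of the old one.

Third, we give each timeline a mandatory first token with a fresh value. A trigger-less rule puts both endpoints of these tokens at the start of the origin token.

We can now let timelines start at arbitrary real times. A variable has the special value $\bot$ before its timeline and $\top$ after it, so a timeline is a timed path from $\bot$ to $\top$ in a finite graph. Domains of this form are closed under time reversal. It therefore suffices to treat forward shapes. We discard statements without solutions. By translation, we assume that no token starts or ends at an integer.

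An *event* of a variable is an instant at which one of its tokens starts or ends. We record the value before it, the value after it, and the set of values of the zero-duration tokens at that instant. There are finitely many such records, and the events determine the tokens.

**Segments.** Let $n$ bound the number of names in a statement. Let $K\ge1$ bound the absolute values of all constants, and put $W=2nK+2$. Write $X_{\mathcal E}$ for the set of endpoints of a statement $\mathcal E$. A set $q\subseteq X_{\mathcal E}$ is a *cut* if no constraint leads from outside $q$ into $q$.

Let $q\subseteq q'$ be cuts, and let $a<a'<a+W$ be integers. A *segment* of $\mathcal E$ from $(q,a)$ to $(q',a')$ assigns a token, with the required variable and value, to each name $o$ with $\mathsf s(o)\in q'$ and $\mathsf e(o)\notin q$. It must satisfy two conditions.

- Among the endpoints of these tokens, those in $q$ lie before $a$, those in $q'\setminus q$ lie in $(a+K,a')$, and the others lie after $a'$.
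- All constraints within $q'\setminus q$ hold.

We say that the segment *places* the endpoints in $q'\setminus q$.

A chain of consecutive segments from $\emptyset$ to $X_{\mathcal E}$ defines a witness. Adjacent segments agree on shared names, because only one token of a variable contains their common integer. A constraint between different segments leads from the earlier to the later one, and it holds because the endpoints are more than $K$ apart.

Conversely, every witness decomposes into such a chain. Call an integer $a$ *free* if no endpoint of the witness lies in $(a,a+K)$. The endpoints before a free integer form a cut. At most $2nK$ integers are not free, so consecutive free integers delimit segments.

**Annotations.** An *annotation* gives each row $a\in\mathbb Z$ two sets $\mathrm{Past}(a)$ and $\mathrm{Fut}(a)$ of pairs $(\mathcal E,q)$. The *demands* of row $a$ are as follows.

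- **(D1)** For each $(\mathcal E,q)\in\mathrm{Past}(a)$ with $q\ne\emptyset$, there is a segment to $(q,a)$ from some $(q_0,a_0)$ with $(\mathcal E,q_0)\in\mathrm{Past}(a_0)$.
- **(D2)** For each $(\mathcal E,q)\in\mathrm{Fut}(a)$ with $q\ne X_{\mathcal E}$, there is a segment from $(q,a)$ to some $(q_1,a_1)$ with $(\mathcal E,q_1)\in\mathrm{Fut}(a_1)$.
- **(D3)** For each token starting in row $a$ and each rule it triggers, some disjunct $\mathcal E$ has a segment that places $\mathsf s(o_0)$ and assigns this token to $o_0$. The segment goes from $(q_0,a_0)$ to $(q_1,a_1)$, where $(\mathcal E,q_0)\in\mathrm{Past}(a_0)$ and $(\mathcal E,q_1)\in\mathrm{Fut}(a_1)$.

We also impose a *boundary condition*. For all sufficiently small $a$, the set $\mathrm{Past}(a)$ contains only empty cuts, and each trigger-less rule has a disjunct $\mathcal E$ with $(\mathcal E,\emptyset)\in\mathrm{Fut}(a)$. For all sufficiently large $a$, the set $\mathrm{Fut}(a)$ contains only full cuts.

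**Proposition 7.** *A multi-timeline is a plan if and only if it has an annotation that satisfies the boundary condition and meets all demands.*

*Proof.* Given a plan, put $(\mathcal E,q)$ in $\mathrm{Past}(a)$ when a possibly empty chain leads from the empty cut to $(q,a)$. Define $\mathrm{Fut}(a)$ symmetrically. The decomposition of witnesses gives all the requirements.

Conversely, extend a segment supplied by (D3) in both directions, using (D1) and (D2). The boundary condition forces the extension to reach the empty and the full cut, so we obtain a witness. Trigger-less rules follow in the same way from (D2). ∎

We regard each plan as equipped with such an annotation. The *header* of a row consists of its annotation and the values of all variables at its beginning. The demands of row $a$ depend only on the headers and events of the rows strictly between $a-W$ and $a+W$.

### 3.2 Erasing events

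The *window at* $T$ consists of the rows in $[T-2W,T+2W)$. Its rows before $T$ are *early*, and the others are *late*. Its rows in $[T-W,T+W)$ are *central*. The demands of central rows depend only on the window.

A *column* is a phase at which the window has an event. Its *content* lists the events at that phase in all rows of the window. The columns divide $(0,1)$ into *gaps*. Given a colouring of the gaps, a *loop* is the sequence of columns between two distinct gaps of the same colour.

**Proposition 8.** *There is a number $\Lambda\ge2$, computable and elementary in the size of the domain, with the following property. The gaps of any window of any plan can be coloured with $\Lambda$ colours so that, for any family of disjoint loops, erasing their events from the early rows gives a multi-timeline with the same headers that meets all demands of the central rows.*

*Proof.* Fix a plan and a window. In this proof, *bounded* means bounded by a computable elementary function of the size of the domain. We first move everything outside clusters onto a bounded set of tokens, called *anchors*.

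**Claim 9.** *There is a bounded set of anchors such that each central demand is met by a segment of one of two kinds.*

1. *The segment uses only anchors.*
2. *The demand is of type (D3), and the segment uses only anchors outside a set $C\ni o_0$ of short names that is strongly connected by tight constraints. All spans of $C$ lie in one of the open intervals $J$ into which the phases of the other placed endpoints divide $(0,1)$.*

*Proof of the claim.* Let $A_0$ contain the tokens that meet the window and are not short. Add the tokens of one segment for each central demand of type (D1) or (D2). This set is bounded.

Take a segment for a demand of type (D3), and let $C$ initially be its set of short names. Both endpoints of each such name are placed. Apply the following steps for as long as possible.

(i) Suppose a nonempty $Y\subseteq C\setminus\{o_0\}$ receives no tight constraint from $C\setminus Y$. Consider the assignments of short tokens to $Y$, in the same rows, that satisfy the segment's constraints within $Y$ and with the names outside $C$. By (F3) there is a least one. Switch to it, and remove $Y$ from $C$. The tokens of $Y$ have not moved right and have kept their rows, so the constraints with $C\setminus Y$ still hold.

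(ii) Symmetrically, if a nonempty $Y\subseteq C\setminus\{o_0\}$ sends no tight constraint to $C\setminus Y$, switch to the greatest assignment and remove $Y$.

(iii) If the span of a name in $C$ contains the phase of a placed endpoint outside $C$, remove that name without changing its token.

Suppose all names outside $C$ have tokens in $A_j$. The tokens selected by (i) or (ii) are determined by the statement, the two cuts, $C$, $Y$, the rows of $Y$, and at most $n$ tokens of $A_j$. For (iii), only boundedly many short tokens of the window have a span containing a given phase. So one bounded set $A_{j+1}\supseteq A_j$, independent of the demand, contains every possible outcome. There are at most $n$ steps, and we take $A_n$ as the set of anchors. The trigger token never changes.

Suppose $C\ne\emptyset$ at the end. Then $o_0\in C$, since otherwise (i) applies with $Y=C$. Every name in $C$ is reachable from $o_0$ by (i), and reaches $o_0$ by (ii). The assertion about $J$ follows from (F2) and (iii). ∎

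For a segment of the second kind, forwardness gives:

> **(★)** No name of $C$ lies in a row before that of $o_0$. No choice of phases satisfying the tight constraints of $C$ has a cover.

To see this, fix a solution of the statement. Use a far-left translate of it on the segment's initial cut, and a far-right translate outside its final cut. Together with the placed endpoints, this is a solution. Now put the chosen phases of $C$, in order, into a subinterval of $J$ that avoids all other phases. The result is a cluster, so (★) follows from Definition 3.

**The colouring.** An *anchor column* is a column containing an endpoint of an anchor. A *pattern* consists of a set of names of a statement, a row of the window for each name, and an open interval $J$ whose ends are $0$, $1$ or anchor columns. We require the rows to satisfy $\lfloor p\rfloor\le\lfloor p'\rfloor+k$ for each constraint among these names. A *realization* assigns short tokens to the names, with the required variables, values and rows and with spans in $J$, so that the tight constraints hold. There are boundedly many patterns.

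Realizations correspond to the accepting runs of a finite automaton that reads the columns from left to right. Each input letter gives a column's content and its position relative to the anchor columns. A state consists of a pattern and the set of endpoints already seen. This set is empty in initial states and full in final states. A transition may add endpoints at a column in $J$. It checks their events and the order imposed by tight constraints. It also forbids an event of the relevant variable and row strictly between the endpoints of a name.

The colour of a gap records:

- the number of anchor columns to its left;
- the current value of each variable in each row;
- the set of states reachable by reading the columns to its left;
- the set of states from which the columns to its right are accepted.

The number of colours is bounded, and this defines $\Lambda$. Loops contain no anchor columns. Erasing a loop from any row leaves that row consistent with the headers. Deleting a loop entirely does not change the two state sets at the remaining gaps.

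Now erase the given loops from the early rows. All anchors survive, so all segments of the first kind survive. A segment of the second kind whose trigger starts in a late row also survives, because all of $C$ is late by (★).

It remains to consider a trigger of the new multi-timeline that starts in an early row. Its starting column is in none of the loops. In the old plan, take the token with the same variable, value and start, and with zero duration exactly when the new token has zero duration. If its segment is of the first kind, the two tokens coincide and we are done.

Otherwise, $C$, its rows and $J$ form a pattern. By (F1), any realization of this pattern completes the anchored part to a segment. The old realization takes some transition at the trigger's starting column. Delete the loops from *all* rows of the window. Since the state sets are preserved, some accepting run still takes that transition at that column. We now put back the late parts of the loops, one at a time.

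**Claim 10.** *Suppose such a step changes the column sequence from $yy'$ to $yzy'$. Every realization $w$ of the pattern in $yy'$ can be replaced by one in $yzy'$ whose early endpoints are in the same columns.*

*Proof of the claim.* The early tokens of $w$ remain tokens, because $z$ has no early events. Restrict the pattern to its late names. Let $q$ be the set of late endpoints that $w$ puts in $y$.

The late rows of $yzy'$ are those of the original window with some loops deleted. Hence, for the restricted pattern, the two state sets agree at both ends of $z$. So there are realizations $w^L$ and $w^R$ in $yzy'$ such that the run of $w^L$ agrees with $w$ on $y$, and the run of $w^R$ agrees with $w$ on $y'$.

At the right end of $z$, the run $w^R$ has seen exactly $q$, while $w^L$ has seen a superset of $q$. Thus the realization $\min(w^L,w^R)$ has the same state there as $w^L$. Let $w^-$ follow $w^L$ up to this gap, and $\min(w^L,w^R)$ afterwards. Symmetrically, let $w^+$ follow $\max(w^L,w^R)$ up to the left end of $z$, and $w^R$ afterwards. Both are realizations of the restricted pattern. Comparing columns, we have:

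- $w^-\le w\le w^+$ on every late endpoint;
- $w^-$ agrees with $w$ on $q$, and puts all other endpoints after $y$;
- $w^+$ agrees with $w$ outside $q$, and puts all endpoints of $q$ before $y'$.

Let $U$ be the set of late names reachable from an early endpoint in $y'$ by a path of tight constraints through late names. Use $w^+$ on $U$, use $w^-$ on the other late names, and use $w$ on the early names. We check the tight constraints that involve a late name.

Those within $U$, or among the other late names, hold. Those from other late names into $U$ hold because $w^-\le w\le w^+$. None leads from $U$ to another late name.

Consider a constraint from an early endpoint to a late name. If the name is in $U$, it holds because $w\le w^+$. Otherwise the early endpoint is in $y$. The late endpoint is then unchanged or lies after $y$, so the constraint holds.

Finally, consider a constraint from a late name to an early endpoint. If the name is outside $U$, it holds because $w^-\le w$. If the name is in $U$, the early endpoint must be in $y'$, since otherwise $w$ would have a cover, contrary to (★). The late endpoint is unchanged or lies before $y'$, so the constraint holds. ∎

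After all these steps, we have a realization in the erased window that assigns the required token to $o_0$. This proves Proposition 8. ∎

### 3.3 Bounding a minimal plan

A sequence of words $\sigma_0,\sigma_1,\dots$ is *bad* if $\sigma_i\not\sqsubseteq\sigma_j$ whenever $i<j$. We use the following consequence of the Length Function Theorem [17, Section 5]. Fix a primitive recursive function $g$. A bad sequence over $s$ letters with $|\sigma_i|<g^i(N)$ has length at most $F_{\omega^\omega}(r(s+N))$, for a primitive recursive $r$.

*Proof of Theorem 6.* Suppose a plan exists. Choose one whose events lie in rows $0,\dots,H$, first minimizing $H$ and then the number of events.

Let $m_T$ be the number of distinct phases of events in rows before $T$. We claim that
$$m_T+1\le\Lambda\,(m_{T-1}+1).$$
Otherwise, one of the intervals delimited by the $m_{T-1}$ older phases contains $\Lambda$ phases from row $T-1$. The window at $T$ then has a loop with an event in row $T-1$ and none in earlier rows. Erase it as in Proposition 8. Only row $T-1$ changes, and only central demands depend on that row. By Proposition 7, we get a plan with fewer events, a contradiction. Since $m_0=0$, we have $m_T<\Lambda^T$ for $T\ge0$.

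For $0\le T\le H$, number the colours of the window at $T$ from $1$ to $\Lambda$, and encode the window by a word $\sigma_T$. Each column gives one letter, which records its content and the colours of its two adjacent gaps. A special first letter records all headers and the first colour. A special last letter records the last colour. Rows are indexed relative to $T$. The alphabet has elementary size, and $|\sigma_T|\le\Lambda^{T+2W}+1$.

Suppose $\sigma_T\sqsubseteq\sigma_{T'}$ with $T<T'\le H$. The two windows have the same headers, and the skipped columns of $\sigma_{T'}$ form disjoint loops. Choose an increasing bijection of $[0,1)$ that sends each column of $\sigma_T$ to its image. Apply it to all rows before $T$. Follow these rows by the original rows from $T'$ onwards, shifted back by $T'-T$.

The window at $T$ of the result is the original window at $T'$, with the loops erased from its early rows. Its central demands hold by Proposition 8. Every other demand depends on only one side of the junction, and the boundary condition is preserved. We obtain a plan with smaller $H$, a contradiction.

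Thus $\sigma_0,\dots,\sigma_H$ is bad. It is controlled by $g(x)=x^2+1$ with an elementary $N$, so the Length Function Theorem bounds $H$. By (F1), the fewer than $\Lambda^{H+1}$ phases may be taken equally spaced. Exhaustive search decides the problem in $\mathbf F_{\omega^\omega}$. ∎

## 4 Undecidability outside the two classes

In this section, we prove the following result.

**Theorem 11.** *If $S_1$ is not forward and $S_2$ is not backward, then $\mathrm{TP}(\{\mathsf{Sync},S_1,S_2\})$ is undecidable. The two shapes may coincide.*

### 4.1 Grids and gadgets

Consider a regular language $L$ of words made of *marks* and separators, beginning and ending with a separator. A mark may carry instructions "open a token of $y$ with value $v$" and "close the token of $y$". We assume that each variable $y$ is of one of two kinds. For the first kind, openings and closings always occur at the same marks. For the second, they occur at distinct marks and alternate, beginning with an opening and ending with a closing.

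A *timing* of a word puts its separators at $0,1,2,\dots$ and its marks at strictly increasing instants between them. The instructions then describe a set of tokens. Their values are called *proper*.

**Proposition 12.** *From an automaton for $L$, one can construct a domain whose trigger rules use only $\mathsf{Sync}$, such that the sets of proper tokens in its plans are exactly those described by timings of words in $L$.*

*Proof.* A master variable follows the transitions of the automaton, with positive durations. We may assume that no transition enters the initial state or leaves the final state. Trigger-less rules requiring an initial and a final transition then enforce acceptance.

A clock variable has tokens of duration $1$. We use $\mathsf{Sync}$ in both directions to make their starts coincide with the separators.

Each $y$ has the transitions *idle* → proper → *off* → proper. Again using $\mathsf{Sync}$ in both directions, tokens with proper value $v$ start exactly at the corresponding opening marks, and *off* tokens start exactly at the closing marks. For the first kind of variable, proper tokens are given duration zero. For the second kind, a proper token must end by the next closing mark. Its successor is an *off* token, so it cannot end earlier. Conversely, every timing extends to a plan in the evident way. ∎

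The hypotheses on $L$ are preserved by reversal, with openings and closings exchanged. Therefore **every construction below can be reflected in time while still using $\mathsf{Sync}$**.

**Grids.** Fix one or two clusters, of shapes with at most $n\ge2$ names. By (F1) and translation, assume that each has $J=(1/3,2/3)$ and its trigger in row $0$. Choose an integer $Q$ such that all endpoints in their solutions have absolute value less than $Q/2-1$. Put
$$d=6n^2,\qquad M=100n^2d.$$

A *grid* has consecutive rows, which we number $-Q,\dots,H+Q$, for an arbitrary $H\ge0$. Rows $0,\dots,H$ are *active*. Each row has a positive multiple of $M$ marks. These are divided into *groups* of $d$ consecutive marks and *sectors* of $M$ consecutive marks. Marks, groups and sectors are numbered from $0$ in each row. Each sector has a label from a finite alphabet. We compare marks of different rows by their phases.

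**Gadgets.** Consider one of the fixed clusters $C$, of a shape $S$, and a *stride* $b\in\{1,6d\}$. Rank the distinct phases of $C$ as $0,\dots,m$, where $m<2n$. Let $r(p)$ be the rank of endpoint $p$.

Whenever a row has marks $k,\dots,k+bm$, it has a *block* $k$. For each $o\in C$, this block contains a token of a variable $y_{o,\,k\bmod M}$, extending
$$\text{from mark }\ k+b\,r(\mathsf s(o))\quad\text{to mark }\ k+b\,r(\mathsf e(o)).$$
Its value records the label of the sector of mark $k$, the row number modulo $Q$, and whether the row is active. Since $bm+1\le12nd<M$, tokens of one variable are disjoint. Proposition 12 enforces this structure, together with any regular condition on the labelled grid. Different gadgets use different variables.

The token for $o_0$ in block $k$ of an active row $i$ triggers a disjunction of statements of shape $S$. In it, each other $o\in C$ ranges over the proper tokens of $y_{o,\,k\bmod M}$. Each $o\notin C$ ranges over the *on* tokens of an unconstrained *on/off* variable $z_{o,\,i\bmod Q}$. We use two versions.

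- The *transfer gadget* has $b=1$. Only blocks contained in one group trigger the rule. For each nonzero offset $h$ we may prescribe a relation on labels, called *$h$-compatibility*. We keep only the disjuncts in which the trigger's label is $h$-compatible with the label of each name of offset $h$. Unspecified relations are total.
- The *cover gadget* has $b=6d$. All blocks of active rows trigger the rule, and labels are ignored.

Both have the following properties.

**(G1)** *Suppose all marks have phases in $J$. Suppose also that each triggering block $k$ of a row $i$ reappears in row $i+h$, for every offset $h$, with the same phases, a congruent index modulo $M$, and a compatible label. Then the gadget's rules can be satisfied.*

Use these blocks for the names in $C$. For the other names, use their intervals in the cluster's solution, translated by $i$. By (F1) this is a witness. The choice of $Q$ makes the intervals needed on each variable $z_{o,\,i\bmod Q}$ disjoint, and keeps them within the grid.

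**(G2)** *In every witness for a trigger in row $i$, each name of offset $h$ lies in row $i+h$. The spans of the names in $C$ have an interval as their union.*

All these tokens are short. Along each tight constraint of the fixed cluster, the quantity "actual row minus offset" cannot decrease. By strong connectivity it is constant. The same constraints are therefore tight in the witness, and (F2) applies.

The next proposition extracts an approximate copy from an arbitrary cluster. Let $f_i(\theta)$ be the number of marks of row $i$ with phase at most $\theta$.

**Proposition 13.** *Consider a plan satisfying a transfer gadget, an active row $i$, and an offset $h$. There are multiples $0\le\delta_0\le\delta_1\le\cdots$ of $M$, called shifts, one for each group of row $i$, with the following property. For some mark $k_t$ of group $t$, mark $k_t+\delta_t$ of row $i+h$ lies between the first and last marks of that group, and the two sectors have compatible labels. Moreover:*

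1. *There is a strictly increasing map from the sectors of row $i$ to compatible sectors of row $i+h$.*
2. *An interval containing $\ell$ marks of row $i$ contains at least $\ell-4d$ marks of row $i+h$.*
3. *If the shifts vanish on the first $s$ sectors, then $|f_{i+h}(\theta)-f_i(\theta)|\le2d$ whenever $f_i(\theta)\le sM-2d$.*

*Proof.* Let $\alpha$ and $\beta$ be the first and last phases of group $t$. Call a residue modulo $M$ *bad* if, for some $o\in C$, a block with that residue, in the row prescribed by (G2), has a token for $o$ whose span contains $\alpha$ or $\beta$. There are at most $2n(m+1)\le4n^2$ bad residues.

The group has $d-m>4n^2$ triggering blocks, with distinct residues. Choose one, $k$, whose residue is not bad. The union of the spans of its witness is an interval that meets $[\alpha,\beta]$ and avoids both ends. It therefore lies inside $(\alpha,\beta)$.

Take a name $o$ of offset $h$. Its token belongs to a block $k'\equiv k\pmod M$. Put $k_t=k+r(\mathsf s(o))$ and $\delta_t=k'-k$. The matched marks increase with $t$, so $\delta_{t+1}-\delta_t>-2d$. Also $\delta_0>-d$. Since the shifts are multiples of $M$, they are nonnegative and nondecreasing.

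For (1), send sector $s$ to $s+\delta_t/M$, where $t$ is its first group.

For (2), suppose the interval contains exactly $u$ whole groups, so that $\ell\le(u+2)d$. By monotonicity of the shifts, it contains at least $(u-2)d$ marks of row $i+h$.

For (3), let $t=\lfloor f_i(\theta)/d\rfloor$. Group $t-1$, if it exists, ends by $\theta$, and group $t+1$ starts after $\theta$. Their shifts are zero. Hence $(t-1)d\le f_{i+h}(\theta)<(t+2)d$. ∎

We now reduce from the halting problem for a deterministic Turing machine on an initially blank one-way tape. A configuration is a word with one letter per cell, in which the scanned cell also carries the state. A halting configuration is its own successor.

Each label will contain two such letters. Row $i$ thus spells two words of equal length, $\mathrm{in}_i$ and $\mathrm{out}_i$. We say that the row *performs a step* if $\mathrm{in}_i$ is a configuration padded with blanks and $\mathrm{out}_i$ is its successor. This is a regular condition.

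### 4.2 Offsets of opposite signs

**Proposition 14.** *Suppose $\Gamma$ contains $\mathsf{Sync}$, and offsets $g>0$ and $-g'<0$ occur in clusters of its shapes. Then $\mathrm{TP}(\Gamma)$ is undecidable.*

*Proof.* Use a transfer gadget for each of the two clusters. In the first, $g$-compatibility says that the trigger's out-letter equals the target's in-letter. Require that every active row performs a step, that $\mathrm{in}_i$ is initial for $0\le i<g$, that $H\ge gg'$, and that $\mathrm{in}_{H-gg'}$ is halting.

If the machine halts, give all rows the same sufficiently large set of phases in $J$. Let row $i\ge0$ start from the configuration reached after $\lfloor i/g\rfloor$ steps. By (G1), this gives a plan.

Conversely, let $N_i$ be the number of sectors of row $i$ in a plan. For $0\le i\le H-gg'$, Proposition 13(1) gives
$$N_i\le N_{i+g}\le\dots\le N_{i+gg'}\le N_{i+gg'-g'}\le\dots\le N_i.$$
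The sector map from row $i$ to row $i+g$ is therefore the identity, and $\mathrm{in}_{i+g}=\mathrm{out}_i$. So the halting configuration is reachable. ∎

### 4.3 Covers

**Proposition 15.** *Suppose a shape $S$ has a cluster with nonnegative offsets and a cover. Then $\mathrm{TP}(\{\mathsf{Sync},S\})$ is undecidable.*

*Proof.* Among the clusters with the same set $C$ and the same offsets, choose one with a cover of maximal level $\tau$. Let this cover go from $p$ to $p'$, so that $r(p')<r(p)$. Let $c$ be the largest offset. Then $1\le\tau\le c$, and $\tau$ is an offset, by maximality. We use both gadgets for this cluster.

We first show:

> **(G3)** In any witness with $\langle p'\rangle<\langle p\rangle$, the spans of the names of offset $\tau$ cover $[\langle p'\rangle,\langle p\rangle]$.

By (G2), the phases of the witness, moved in order into $J$, give a cluster with the same offsets. That cluster has no cover of level $\tau+1$. So, along the path from $p$ to $p'$, an excursion through names of offset greater than $\tau$ cannot decrease the phase.

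Suppose some $\theta$ strictly between $\langle p'\rangle$ and $\langle p\rangle$ lies in no span of offset $\tau$. The path starts to the right of $\theta$. By induction along it, each name of offset $\tau$ lies entirely to the right of $\theta$. So does $p'$, a contradiction. Since the spans are closed and finitely many, (G3) follows.

**The encoding.** Labels have an additional tag. We impose the following regular conditions on every row $i\ge0$.

- Sector $0$ has the tag *first*. For some $\ell_i>c$, sectors $\ell_i,\ell_i-1,\dots,\ell_i-c$ have the tags $0,1,\dots,c$, respectively. No other sector is tagged.
- If $i\le c$, then $\ell_i=i+c+1$.
- The row performs a step, and $\mathrm{in}_i$ is blank from sector $\ell_i-c$ onwards.
- If $i<\tau$, then $\mathrm{in}_i$ is initial. The word $\mathrm{in}_H$ is halting.

For an offset $h>0$, compatibility requires that *first* be matched with *first*, and that tag $0$ be matched with tag $h$. For $h=\tau$, it also requires the trigger's out-letter to equal the target's in-letter.

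If the machine halts, give all rows the same sufficiently large set of phases in $J$, and put $\ell_i=i+c+1$. Let row $i\ge0$ start from the configuration reached after $\lfloor i/\tau\rfloor$ steps, which fits in cells $0,\dots,i$. By (G1), this gives a plan.

**Every plan is error-free.** We prove by induction on $i=0,\dots,H$ that the shifts from row $i$ to row $i+\tau$ vanish on sectors $0,\dots,\ell_i$, and that $\ell_{i+\tau}=\ell_i+\tau$. At stage $i$, we already know that $\ell_j=j+c+1$ for $0\le j<i+\tau$.

Let $h$ be an offset with $0<h<\tau$. Tag $0$ in row $i$ and tag $h$ in row $i+h$ both occur in sector $\ell_i$. The shifts for $h$ therefore vanish there and, by monotonicity, in all earlier sectors. Proposition 13(3) gives
$$|f_{i+h}(\theta)-f_i(\theta)|\le2d\qquad\text{whenever } f_i(\theta)\le(\ell_i+1)M-2d. \tag{1}$$
This also holds for $h=0$.

Now let $\delta_t$ be the shifts for offset $\tau$. They vanish on sector $0$, because of the tag *first*. Fix $t$ with $M-d\le td\le\ell_iM-d$. We show that $\delta_{t+1}=\delta_t$.

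Consider the block
$$k=td-2d-1-6d\,r(p')$$
of the cover gadget in row $i$. It exists by the choice of $M$. Take a witness for its trigger.

Each token assigned to $C$ contains at most $12nd$ marks of its own row. By Proposition 13(2), its span contains at most $12nd+4d\le14nd$ marks of row $i$. By (G2), throughout the union of these spans,
$$|f_i-k|\le12nd+14n^2d\le20n^2d.$$
In particular, (1) applies throughout this union. If a name of offset less than $\tau$ uses block $k'$, then
$$|k'-k|\le20n^2d+2d+12nd<M.$$
Since $k'\equiv k\pmod M$, we get $k'=k$.

Thus $p$ and $p'$ both come from block $k$ of their respective rows. The counting function of the row of $p'$ has the value $td-2d$ at $p'$. The counting function of the row of $p$ has value at least $td+4d$ at $p$. By (1),
$$f_i(\langle p'\rangle)\le td,\qquad f_i(\langle p\rangle)\ge td+2d.$$
So groups $t$ and $t+1$ of row $i$ lie in $[\langle p'\rangle,\langle p\rangle]$, and so do their matched marks in row $i+\tau$.

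By (G3), this interval contains at most $12n^2d<M$ marks of row $i+\tau$. Hence $\delta_{t+1}-\delta_t<M$, and the two shifts are equal.

The shifts therefore vanish up to and including the first group of sector $\ell_i$. So that sector of row $i+\tau$ has tag $\tau$. This gives $\ell_{i+\tau}=\ell_i+\tau$ and forces the remaining shifts of the sector to vanish. The induction is complete.

For every active $i$, the words $\mathrm{out}_i$ and $\mathrm{in}_{i+\tau}$ now agree through sector $\ell_i$, and both are blank afterwards. They encode the same configuration. So $\mathrm{in}_H$ is reachable, and the machine halts. ∎

*Proof of Theorem 11.* If the clusters of $S_1$ and $S_2$ contain offsets of both signs, apply Proposition 14. If they contain no negative offset, then $S_1$ has a cover, and Proposition 15 applies. If they contain no positive offset, apply Proposition 15 to the mirror image of $S_2$, and reflect the construction. ∎

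## 5 Hardness of the one-directional fragments

A *lossy channel system* is a finite automaton that reads from and writes to finitely many FIFO channels, which may lose messages at any time. Deciding whether it can reach a given control state from its initial state with empty channels is $\mathbf F_{\omega^\omega}$-hard [9, 16].

**Theorem 16.** *If $S$ belongs to exactly one of $\mathsf{Fwd}$ and $\mathsf{Bwd}$, then $\mathrm{TP}(\{\mathsf{Sync},S\})$ is $\mathbf F_{\omega^\omega}$-hard.*

*Proof.* By reflection, assume that $S$ is forward. It has a cluster with nonnegative offsets, one of which is $g>0$. Use its transfer gadget. Let $g$-compatibility say that the trigger's out-letter equals the target's in-letter.

Encode a channel configuration by its control state, then the content of each channel followed by a delimiter, and finally any number of padding symbols. If one such word is a subword of another, the states agree and the channel contents embed componentwise.

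Require that, in each active row, $\mathrm{in}_i$ is obtained from $\mathrm{out}_i$ by zero or one reliable transition. Require also that $g$ divides $H$, that $\mathrm{out}_H$ is initial, and that $\mathrm{in}_0$ has the target state. These conditions are regular.

In any plan, Proposition 13(1) gives $\mathrm{out}_i\sqsubseteq\mathrm{in}_{i+g}$. Hence
$$\mathrm{out}_H\to\mathrm{in}_H\sqsupseteq\mathrm{out}_{H-g}\to\mathrm{in}_{H-g}\sqsupseteq\dots\to\mathrm{in}_0$$
is a lossy computation that reaches the target.

Conversely, write such a computation on rows $H,H-g,\dots,0$, and repeat the initial configuration on later multiples of $g$. Choose the padding lengths so that $\mathrm{out}_{jg}\sqsubseteq\mathrm{in}_{(j+1)g}$ holds for the padded words. Make rows $jg,\dots,jg+g-1$ identical, and fill the negative rows arbitrarily.

Give the marks of the last row increasing phases in $J$. Working backwards, let each sector inherit the phases of its image under the subword embedding. Every sector of an active row then reappears in all later rows. Each triggering block lies within one sector, and all offsets are nonnegative. So (G1) gives a plan. ∎

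This completes the proof of Theorem 4.

## 6 Conclusions and future work

We have classified the decidability of dense-time TP for every set of shapes that contains $\mathsf{Sync}$. Undecidability has two sources: clusters that reach in both directions of time, and covers or their mirror images. When both are absent, the problem is in $\mathbf F_{\omega^\omega}$. The future simple rules of [4] therefore have a unique largest decidable extension by shapes, and this extension has the same complexity as those rules.

Theorem 4 does not give the exact complexity of sets contained in both classes. Our lower bounds also use several state variables, synchronized through $\mathsf{Sync}$, whereas the reduction of [6] needs only one variable. The frontier for a fixed number of variables, for sets without $\mathsf{Sync}$, and for infinite plans is left for future work.
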